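# Convex Q-Learning: Convergence Without the ODE Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Mehta and Meyn proved that batch convex Q-learning converges when the function class is linear. Their argument uses a scaled ODE to obtain stability, and a second ODE approximation to obtain convergence. This paper shows that neither is needed:

(i) The convergence theorem follows from summation by parts. The squared parameter error is at most a fixed fraction of its own running average, plus a negligible term, and this one inequality gives both stability and convergence. The proof takes about a page, cites no convergence theorem, and does not need the uniform ergodic assumption of the original.

(ii) The same two lemmas handle the primal-dual algorithm, with no reflected ODE. The parameters converge, and the dual variables approach the set of Lagrange multipliers. An example shows that the dual variables can fail to converge when the multiplier is not unique.

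## 1 Introduction

The setting is a deterministic control system with state space $\mathsf X$ and input space $\mathsf U$:
$$
x(k+1)=\mathrm F(x(k),u(k)),\qquad k\ge0. \tag{1}
$$
The cost $c\colon\mathsf X\times\mathsf U\to\mathbb R_+$ is zero at an equilibrium $(x^e,u^e)$. Let $J^\star(x)$ be the minimal total cost from $x(0)=x$, and let $Q^\star(x,u)=c(x,u)+J^\star(\mathrm F(x,u))$.

**Background.** If $J^\star$ is continuous, inf-compact, and zero only at $x^e$, then for a positive measure $\mu$ the pair $(J^\star,Q^\star)$ solves the linear program
$$
\max_{J,Q}\ \langle\mu,J\rangle\quad\text{s.t.}\quad J(x)\le Q(x,u)\le c(x,u)+J(\mathrm F(x,u)), \tag{2}
$$
over continuous $J$ with $J(x^e)=0$ [16, Prop. 2.1]. Batch convex Q-learning (BCQL) restricts $(J,Q)$ to a linear family and replaces the constraints by quadratic penalties estimated from data. It then takes one proximal step for each batch of data.

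The main theorem of Mehta and Meyn [16, Prop. 2.4] states that the estimates $\theta_n$ converge to the minimizer $\theta^*$ of the steady-state objective. Their proof first approximates the implicit recursion by an explicit one, and averages it using a uniform law of large numbers. It then interpolates and rescales the iterates, and compares them with an ODE through Gronwall's lemma to obtain boundedness. Convergence is finally deduced from the ODE theory in [3].

**Contributions.** Write $\mathsf A_N[a_n]=\frac1N\sum_{n=1}^N a_n$. The theorem assumes the step-size $\alpha_1/n$, which places a factor $n$ in front of each increment. Such terms can be averaged exactly:
$$
\mathsf A_N[\,n(a_n-a_{n-1})\,]=a_N-\mathsf A_N[a_{n-1}]. \tag{3}
$$

(i) Applied to the squared norm of $e_n=\theta_n-\theta^*$, this identity leads to
$$
\|e_N\|^2\le(1-\sigma)\,\mathsf A_N\big[\|e_n\|^2\big]+o(1)\Big(1+\max_{n\le N}\|e_n\|^2\Big),\qquad 0<\sigma\le1 .
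$$
Looking at the times when $\|e_N\|$ reaches a new maximum shows that the error is bounded. Taking the upper limit then shows that it vanishes. This proves the main theorem of [16] in full, restated here as Prop. 2.1.

(ii) Corollary 2.2 treats the primal-dual algorithm of [16, Cor. 2.5]. That statement leaves several conditions implicit, including uniqueness of the multiplier. They are spelled out here.

**Literature review.** Linear programs for optimal control go back to Manne [15]. Convex Q-learning was developed further in [12, 13, 17], and extended to Markov decision processes in [14], where convergence of the batch algorithms is again referred to an ODE approximation. The scaled ODE is due to Borkar and Meyn [4]. It is extended in [11] to noise satisfying only a law of large numbers, through a compactness argument for the rescaled paths. See [5] for ODE methods with deterministic exploration, and [1, 2] for proximal methods with independent samples.

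Closest in spirit is the work on *linear* recursions by Györfi [6], Walk and Zsidó [20], and Kouritzin [8] (see also [9]), in which convergence is deduced from convergence of averages of the coefficients. BCQL is nonlinear, but convexity supplies an inequality that can replace the linear equation.

The tools used here are classical. Summation by parts is standard in stochastic approximation [10]. Comparing a sequence with its own mean is the idea of Mercer's theorem on limits [7, Ch. V]. Appendix B is a discrete counterpart of the invariance arguments of LaSalle and Matrosov. What is offered as new is their combination into a direct proof.

Section 2 states the algorithms and results. Section 3 gives extensions, Section 4 an example, and Section 5 conclusions. The main theorem is proved in Appendix A, and its corollary in Appendix B.

## 2 Convex Q-Learning

### 2.1 Exploration and ergodic averages

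The training input is $u(k)=\phi(x(k),\xi(k))$, where $\xi(k+1)=\mathrm H(\xi(k))$ is an exploration signal. Denote $\Phi(k)=(x(k),u(k),\xi(k))$. The following is assumed throughout. It is Assumption (A$\xi$) of [16] without its uniformity requirement.

> **(A)** The spaces are Polish, the maps $\mathrm F,\phi,\mathrm H$ are continuous, and $\{\Phi(k)\}$ is bounded. There is a probability measure $\varpi$ with compact support such that $\frac1N\sum_{k=1}^N g(\Phi(k))\to\langle\varpi,g\rangle$ for each continuous $g$ and each initial condition.

We read "bounded" as "relatively compact". Nothing is lost: otherwise the orbit contains an infinite closed discrete set $\{\Phi(k_j)\}$, and Tietze's theorem gives a continuous $g\ge0$ with $g(\Phi(k_j))=k_j^2$, whose averages diverge.

The data are divided at times $0=T_0<T_1<\cdots$. For $n\ge1$, let $\pi_n$ be the empirical distribution of $\{\Phi(k):T_{n-1}\le k<T_n\}$, and let $r_n=T_n-T_{n-1}$. (The definition of $r_n$ in [16] is printed as a reciprocal, but $r_n$ is used there as the batch length.)

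If $r_n$ converges then it is eventually constant, so $\mathsf A_N[\langle\pi_n,g\rangle]$ is within $O(1/N)$ of the average of the first $T_N$ samples. Hence, for continuous $g$,
$$
\sup_n|\langle\pi_n,g\rangle|<\infty,\qquad \mathsf A_N[\langle\pi_n,g\rangle]\to\langle\varpi,g\rangle. \tag{4}
$$

### 2.2 Batch convex Q-learning

The linear family is $J^\theta=\theta^\intercal\psi^J$ and $Q^\theta=\theta^\intercal\psi$ for $\theta\in\mathbb R^d$, with $\psi^J(x^e)=0$. As is implicit in [16], the functions $c,\psi,\psi^J$ are continuous and $\psi^J$ is $\mu$-integrable. Define
$$
\mathcal D^\theta(x,u)=-Q^\theta(x,u)+c(x,u)+J^\theta(\mathrm F(x,u)),\qquad
\mathcal P^\theta(x,u)=\{J^\theta(x)-Q^\theta(x,u)\}_+^2 .
$$
The batch losses are $\mathcal E_n^\varepsilon(\theta)=\langle\pi_n,(\mathcal D^\theta)^2\rangle$ and $\mathcal E_n^+(\theta)=\langle\pi_n,\mathcal P^\theta\rangle$. The first is a convex quadratic, and the second is convex and continuously differentiable. Replacing $\pi_n$ by $\varpi$ defines $\bar{\mathcal E}^\varepsilon$ and $\bar{\mathcal E}^+$.

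> **BCQL.** Given $\theta_0\in\mathbb R^d$ and positive weights $\{\kappa_n^\varepsilon,\kappa_n^+\}$, set for $n\ge1$
> $$
> \begin{aligned}
> \theta_n&=\arg\min_\theta\Big\{\mathcal E_n(\theta)+\frac1{2\alpha_n}\|\theta-\theta_{n-1}\|^2\Big\},\\
> \mathcal E_n(\theta)&=-\langle\mu,J^\theta\rangle+\kappa_n^\varepsilon\mathcal E_n^\varepsilon(\theta)+\kappa_n^+\mathcal E_n^+(\theta).
> \end{aligned}\tag{5}
> $$

**Proposition 2.1** ([16, Prop. 2.4]). *Suppose that*

*(i) the family is linear and $\bar{\mathcal E}^\varepsilon$ is strongly convex;*

*(ii) $\alpha_n=\alpha_1/n$ with $\alpha_1>0$;*

*(iii) the sequences $r_n$, $\kappa_n^\varepsilon$, $\kappa_n^+$ have limits $r$, $\kappa^\varepsilon>0$, $\kappa^+\ge0$.*

*Then from any initial condition, $\theta_n$ converges to the unique minimizer $\theta^*$ of*
$$
\bar{\mathcal E}(\theta)=-\langle\mu,J^\theta\rangle+\kappa^\varepsilon\bar{\mathcal E}^\varepsilon(\theta)+\kappa^+\bar{\mathcal E}^+(\theta).
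$$

Positivity of $\kappa^\varepsilon$ is tacit in [16]. Without it, $\bar{\mathcal E}$ need not have a minimizer.

### 2.3 The primal-dual algorithm

Fix $\kappa^\varepsilon>0$ and a polyhedral cone $\Theta$ on which $Q^\theta\ge J^\theta$. Let $\{\zeta_k\}\subset\mathbb R_+^m$ be bounded, and let $z_n(\theta)$ be the average of $\mathcal D^\theta(x(k),u(k))\zeta_k$ over batch $n$. The long-run average $\bar z(\theta)$ of this sequence is assumed to exist, as it does when $\zeta_k$ is a continuous function of $\Phi(k)$. The goal is to solve
$$
\min_{\theta\in\Theta}\ -\langle\mu,J^\theta\rangle+\kappa^\varepsilon\bar{\mathcal E}^\varepsilon(\theta)\quad\text{s.t.}\quad\bar z(\theta)\ge0. \tag{6}
$$
Denote $L_n(\theta,\lambda)=-\langle\mu,J^\theta\rangle+\kappa^\varepsilon\mathcal E_n^\varepsilon(\theta)-\lambda^\intercal z_n(\theta)$, and let $\bar L$ be its steady-state version.

> **pd-BCQL.** With $\Pi_\Lambda$ the projection onto $\Lambda=\prod_i[0,\lambda^{\max}(i)]$, set for $n\ge1$
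> $$
> \begin{aligned}
> \theta_n&=\arg\min_{\theta\in\Theta}\Big\{L_n(\theta,\lambda_{n-1})+\frac1{2\alpha_n}\|\theta-\theta_{n-1}\|^2\Big\},\\
> \lambda_n&=\Pi_\Lambda\big(\lambda_{n-1}-\alpha_nz_n(\theta_n)\big).
> \end{aligned}\tag{7}
> $$

The argument of $z_n$ is unspecified in [16]. The proof below also applies with $z_n(\theta_{n-1})$.

Since $\theta=0$ is feasible, (6) has a unique solution under (i). In this subsection it is denoted $\theta^*$. A convex program with a finite optimal value and only affine constraints has a Lagrange multiplier [19, §28]. Let $\hat\theta(\lambda)$ minimize $\bar L(\cdot,\lambda)$ over $\Theta$, so that the multipliers lying in $\Lambda$ form the set
$$
\Lambda^*=\{\lambda\in\Lambda:\ \hat\theta(\lambda)=\theta^*,\ \ \lambda^\intercal\bar z(\theta^*)=0\}.
$$
As in [16], $\lambda^{\max}$ must be chosen suitably: we take it large enough that $\Lambda^*\ne\emptyset$.

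**Corollary 2.2** (cf. [16, Cor. 2.5]). *Suppose that (i) and (ii) of Prop. 2.1 hold, and that $r_n$ converges. Then for pd-BCQL:*

*(i) $\theta_n\to\theta^*$ and $\operatorname{dist}(\lambda_n,\Lambda^*)\to0$. In particular, $\lambda_n$ converges to the Lagrange multiplier when it is unique.*

*(ii) Suppose that $\mathsf X$ and $\mathsf U$ are finite, that the entries of $\zeta_k$ are the indicators of the state-input pairs, and that each pair has positive probability under $\varpi$. If $J^\star$ vanishes only at $x^e$, and $(J^\star,Q^\star)=(J^{\theta^\circ},Q^{\theta^\circ})$ for some $\theta^\circ\in\Theta$, then $\theta^*=\theta^\circ$.*

The condition on $J^\star$ is the one imposed in [16] for (2). Uniqueness of the multiplier, convergence of $r_n$, and positive probability of each pair are not listed in [16, Cor. 2.5]. Section 4 shows that none of these three can simply be dropped.

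## 3 Extensions

Nothing in this section is needed for the results above.

**Discontinuous bases.** Assumption (A) and continuity serve in Appendix A only to bound $c,\psi,\psi^J$ along the trajectory and to obtain the two limits (12). The proof applies to a basis obtained by binning whenever these properties hold.

**Growing batches.** Prop. 2.1 remains true if $r_n\to\infty$, by a standard argument for uniquely ergodic systems [18]. Any weak limit of $\{\pi_n\}$ is an invariant measure on the compact closure of the orbit. Integrating the limit in (A) against this measure shows that it equals $\varpi$. Thus $\pi_n\to\varpi$ weakly, and (4) holds.

**The stronger penalty.** An alternative mentioned in [16] is $\mathcal P^\theta=\{J^\theta(x)-\min_uQ^\theta(x,u)\}_+^2$, which is convex but need not be differentiable. For compact $\mathsf U$, Prop. 2.1 holds with this penalty in both $\mathcal E_n^+$ and $\bar{\mathcal E}^+$.

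To see this, convolve $\mathcal P^\theta$ in $\theta$ with a smooth probability density supported in the ball of radius $\delta\le1$. The resulting objectives $\mathcal E_n^\delta,\bar{\mathcal E}^\delta$ are within $O(\delta)(1+\|\theta\|)$ of the originals. By strong convexity, the minimizer $\theta^\delta$ of $\bar{\mathcal E}^\delta$ tends to $\theta^*$ as $\delta\to0$.

Put $e_n=\theta_n-\theta^\delta$ and $b_n=\alpha_1\nabla\mathcal E_n^\delta(\theta^\delta)$, so that $\mathsf A_N[b_n]\to0$ by (4). The vector $-n(e_n-e_{n-1})$ is a subgradient of $\alpha_1\mathcal E_n$ at $\theta_n$. This gives (8) and, with $M_n$ as in Appendix A,
$$
n\langle e_n-e_{n-1},e_n\rangle\le\alpha_1[\mathcal E_n(\theta^\delta)-\mathcal E_n(\theta_n)]\le-\tfrac12e_n^\intercal M_ne_n-\langle b_n,e_n\rangle+C\delta(1+\|e_n\|).
$$
By Lemmas A.1 and A.2, $\ell=\limsup\|e_n\|$ is finite and $\sigma\ell^2\le2C\delta(1+\ell)$, where $\sigma$ and $C$ do not depend on $\delta$. Letting $\delta\to0$ gives $\theta_n\to\theta^*$.

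## 4 Example

Take $\mathsf X=\mathsf U=\{0,1,2\}$, $\mathrm F(x,u)=u$, $c(x,u)=2x$ and $x^e=u^e=0$. Then $J^\star(x)=2x$ and $Q^\star(x,u)=2x+2u$.

For training, use $u=2$ when $x=1$ and $u=1$ otherwise, and let $\mathrm H(\xi)=\xi/(1+|\xi|)$. Every orbit approaches the same cycle of period two, so (A) holds, as does the uniform version in [16]. Start from $x(0)=\xi(0)=1$, so that $\xi(k)=1/(k+1)$. Take $\alpha_1=\kappa^\varepsilon=1$ and $r_n\equiv2$.

**The dual variables need not converge.** Let $J^\theta(x)=\theta\mathbf 1\{x\ne0\}$, $Q^\theta\equiv2\theta$ and $\Theta=\mathbb R_+$. Let $\mu$ be the unit mass at $1$, and $\Lambda=[0,1]^2$. Along the trajectory, $\mathcal D^\theta=3-\theta+(-1)^x$. Define
$$
t_n=\tfrac14\sin\log(1+\log(1+n)),\qquad\beta_n=n(t_n-t_{n-1}).
$$
Since $|\beta_n|\le1/(4+4\log n)$, there is a continuous $\chi\colon\mathbb R\to[-1,1]$ equal to $\beta_n$ at $1/(2n-1)$ and $1/(2n)$ for every $n$. Choose
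$$
\zeta=\big(1+(-1)^x\chi(\xi),\ 1-(-1)^x\chi(\xi)\big).
$$
Then
$$
z_n(\theta)=(3-\theta+\beta_n,\ 3-\theta-\beta_n),\qquad\partial_\theta L_n=-1+2(\theta-3)+\lambda(1)+\lambda(2).
$$
From $\theta_0=3$ and $\lambda_0=(\frac12,\frac12)$, induction gives $\theta_n=3=\theta^*$ and $\lambda_n=(\frac12-t_n,\frac12+t_n)$. The dual variables stay in $\Lambda^*$ but have no limit.

**Batch lengths matter.** Now take $\chi\equiv0$ and batch lengths $1,3,1,3,\dots$. On average the batches give weight $2/3$ to $x=1$. Appendix B applies with these weights in place of $\varpi$, and gives $\theta_n\to8/3\ne\theta^*$.

**Exploration matters.** Return to $r_n\equiv2$, with indicator vectors $\zeta_k$ and $\mu$ of full support. Let $J^\theta=\theta(1)x$, $Q^\theta=\theta(1)x+\theta(2)u$ and $\Theta=\mathbb R_+^2$, so that $\theta^\circ=(2,2)$.

The Bellman errors at the two visited pairs are $2+\theta(1)-2\theta(2)$ and $4-\theta(1)-\theta(2)$, so $\bar{\mathcal E}^\varepsilon$ is strongly convex. At $\theta=(2+t,2-t)$ they equal $3t$ and $0$. For small $t>0$ this point is feasible for (6) and has a smaller objective than $\theta^\circ$. Hence $\theta^*\ne\theta^\circ$.

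## 5 Conclusions

Convergence of BCQL rests on convexity and on two ergodic averages: the gradient of the loss at $\theta^*$, and the Hessian of the mean-square Bellman error. No separate stability theory is required. The argument is tailored to the step-size $\alpha_1/n$ assumed in [16]. Rates of convergence and parameter-dependent exploration are not addressed.

## References

[1] H. Asi and J. C. Duchi. Stochastic (approximate) proximal point methods: convergence, optimality, and adaptivity. arXiv:1810.05633.

[2] P. Bianchi. Ergodic convergence of a stochastic proximal point algorithm. arXiv:1504.05400.

[3] V. S. Borkar. *Stochastic Approximation: A Dynamical Systems Viewpoint*. Hindustan Book Agency, second edition.

[4] V. S. Borkar and S. P. Meyn. The ODE method for convergence of stochastic approximation and reinforcement learning. *SIAM J. Control Optim.*, 38:447–469, 2000.

[5] S. Chen, A. Devraj, A. Bernstein, and S. Meyn. Accelerating optimization and reinforcement learning with quasi-stochastic approximation. arXiv:2009.14431.

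[6] L. Györfi. Stochastic approximation from ergodic sample for linear regression. *Z. Wahrsch. Verw. Gebiete*, 54, 1980.

[7] G. H. Hardy. *Divergent Series*. Oxford University Press, 1949.

[8] M. A. Kouritzin. On the convergence of linear stochastic approximation procedures. *IEEE Trans. Inform. Theory*, 42, 1996.

[9] M. A. Kouritzin and S. Sadeghi. Convergence rates and decoupling in linear stochastic approximation algorithms. arXiv:1501.02414.

[10] H. J. Kushner and G. G. Yin. *Stochastic Approximation and Recursive Algorithms and Applications*. Springer, 2003.

[11] S. D. Liu, S. Chen, and S. Zhang. The ODE method for stochastic approximation and reinforcement learning with Markovian noise. *J. Mach. Learn. Res.*, 26, 2025.

[12] F. Lu, P. G. Mehta, S. P. Meyn, and G. Neu. Convex Q-learning. In *American Control Conf.*, pages 4749–4756, 2021.

[13] F. Lu, P. G. Mehta, S. P. Meyn, and G. Neu. Sufficient exploration for convex Q-learning. arXiv:2210.09409.

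[14] F. Lu and S. Meyn. Convex Q learning in a stochastic environment: extended version. arXiv:2309.05105.

[15] A. S. Manne. Linear programming and sequential decisions. *Management Sci.*, 6:259–267, 1960.

[16] P. G. Mehta and S. P. Meyn. Convex Q-learning, Part 1: Deterministic optimal control. arXiv:2008.03559.

[17] S. Meyn. *Control Systems and Reinforcement Learning*. Cambridge University Press, 2022.

[18] J. C. Oxtoby. Ergodic sets. *Bull. Amer. Math. Soc.*, 58:116–136, 1952.

[19] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[20] H. Walk and L. Zsidó. Convergence of the Robbins–Monro method for linear problems in a Banach space. *J. Math. Anal. Appl.*, 139, 1989.

# Appendices

## A Limit theory for BCQL

Matrices carry the Frobenius inner product. Call a sequence $\{y_n\}$ *slow* if $y_n$ and $n(y_n-y_{n-1})$ are both bounded. Recall that $\limsup\mathsf A_N[a_n]\le\limsup a_n$ for any real sequence.

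**Lemma A.1.** *If $\mathsf A_N[\Delta_n]\to0$, then there are constants $\epsilon_N\to0$ such that $|\mathsf A_N[\langle\Delta_n,y_n\rangle]|\le\epsilon_NK$ whenever $\|y_N\|\le K$ and $n\|y_n-y_{n-1}\|\le K$ for $2\le n\le N$. In particular, $\mathsf A_N[\langle\Delta_n,y_n\rangle]\to0$ if $\{y_n\}$ is slow.*

*Proof.* With $S_n=\Delta_1+\dots+\Delta_n$,
$$
\sum_{n=1}^N\langle\Delta_n,y_n\rangle=\langle S_N,y_N\rangle-\sum_{n=1}^{N-1}\langle S_n,y_{n+1}-y_n\rangle .
$$
Take $\epsilon_N=\|S_N\|/N+\mathsf A_N[\|S_n\|/n]$. ∎

**Lemma A.2.** *Let $\mathsf A_N[M_n]\to M$, a symmetric positive definite matrix, and choose $\sigma\in(0,1]$ with $2M\ge\sigma I$. Suppose that vectors $e_n$ and scalars $s_n$ satisfy, for a constant $C$ and all $n\ge1$,*
$$
n\|e_n-e_{n-1}\|\le C(1+\|e_n\|), \tag{8}
$$
$$
n\langle e_n-e_{n-1},e_n\rangle\le-e_n^\intercal M_ne_n+s_n,\qquad s_n\le C(1+\|e_n\|). \tag{9}
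$$
*Then $\{e_n\}$ is slow, and*
$$
\sigma\limsup\|e_n\|^2\le2\limsup\mathsf A_N[s_n]. \tag{10}
$$

*Proof.* Let $R_N=1+\max_{0\le n\le N}\|e_n\|$. By (8), Lemma A.1 applies with $\Delta_n=M_n-M$, $y_n=e_ne_n^\intercal$ and $K=(1+2C)R_N^2$. It gives
$$
2\,\mathsf A_N[e_n^\intercal M_ne_n]\ge\sigma\,\mathsf A_N[\|e_n\|^2]-o(R_N^2).
$$
Since $2\langle e_n-e_{n-1},e_n\rangle\ge\|e_n\|^2-\|e_{n-1}\|^2$, the identity (3) gives
$$
2\,\mathsf A_N[n\langle e_n-e_{n-1},e_n\rangle]\ge\|e_N\|^2-\mathsf A_N[\|e_n\|^2]-\|e_0\|^2/N .
$$
Averaging (9) therefore yields
$$
\|e_N\|^2\le(1-\sigma)\,\mathsf A_N[\|e_n\|^2]+2\,\mathsf A_N[s_n]+o(R_N^2). \tag{11}
$$

If $\{e_n\}$ were unbounded, then $R_N\to\infty$ and $\|e_N\|=R_N-1$ for infinitely many $N$. Dividing (11) by $R_N^2$ at these times, and using $\mathsf A_N[s_n]\le CR_N$, would give $1\le1-\sigma$.

Thus $\{e_n\}$ is bounded, and it is slow by (8). The last term in (11) is now $o(1)$, and taking upper limits gives (10). ∎

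*Proof of Prop. 2.1.* The function $\bar{\mathcal E}$ is strongly convex, so it has a unique minimizer $\theta^*$. It can be differentiated under the integral because $\varpi$ has compact support. Put
$$
e_n=\theta_n-\theta^*,\qquad b_n=\alpha_1\nabla\mathcal E_n(\theta^*),\qquad M_n=\alpha_1\kappa_n^\varepsilon\nabla^2\mathcal E_n^\varepsilon .
$$
By (4) and assumption (iii), $\{b_n\}$ is bounded and
$$
\mathsf A_N[b_n]\to\alpha_1\nabla\bar{\mathcal E}(\theta^*)=0,\qquad\mathsf A_N[M_n]\to M:=\alpha_1\kappa^\varepsilon\nabla^2\bar{\mathcal E}^\varepsilon>0. \tag{12}
$$

The first-order condition for (5) is
$$
n(e_n-e_{n-1})=-\alpha_1\nabla\mathcal E_n(\theta_n).
$$
This implies (8), since $c,\psi,\psi^J$ are bounded along the trajectory. Moreover, $\alpha_1\mathcal E_n$ is a quadratic with Hessian $M_n$ plus a convex function, so
$$
\langle\alpha_1\nabla\mathcal E_n(\theta_n)-b_n,\ e_n\rangle\ge e_n^\intercal M_ne_n .
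$$
Hence (9) holds with $s_n=-\langle b_n,e_n\rangle$. By Lemma A.2 the sequence $\{e_n\}$ is slow. Lemma A.1 then gives $\mathsf A_N[s_n]\to0$, and (10) gives $e_n\to0$. ∎

## B Limit theory for pd-BCQL

Write $w=(\theta,\lambda)$ and $e_n=\theta_n-\theta^*$, with $\theta^*$ the solution of (6). Define $M_n$ and $M$ as above, with $\kappa_n^\varepsilon\equiv\kappa^\varepsilon$. The maps
$$
G_n(w)=\alpha_1\big(\nabla_\theta L_n(\theta,\lambda),\ z_n(\theta)\big),\qquad\bar G(w)=\alpha_1\big(\nabla_\theta\bar L(\theta,\lambda),\ \bar z(\theta)\big)
$$
are affine. As in (4), the coefficients of $G_n$ are bounded and their averages converge to those of $\bar G$. Note that products and Lipschitz functions of slow sequences are slow.

**Lemma B.1.** *The sequence $w_n=(\theta_n,\lambda_n)$ is slow, and for every slow sequence $\{v_n\}\subset\Theta\times\Lambda$,*
$$
\mathsf A_N\big[\langle n(w_n-w_{n-1})+\bar G(w_n),\ w_n-v_n\rangle\big]\le o(1). \tag{13}
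$$

*Proof.* The optimality conditions for (7) are, for all $(\theta,\lambda)\in\Theta\times\Lambda$,
$$
\begin{aligned}
\langle n(\theta_n-\theta_{n-1})+\alpha_1\nabla_\theta L_n(\theta_n,\lambda_{n-1}),\ \theta_n-\theta\rangle&\le0,\\
\langle n(\lambda_n-\lambda_{n-1})+\alpha_1z_n(\theta_n),\ \lambda_n-\lambda\rangle&\le0.
\end{aligned}\tag{14}
$$
The sequence $\{\lambda_n\}$ is bounded. Taking $\theta=\theta_{n-1}$ thus gives (8) for $n\ge2$, and the case $n=1$ follows on enlarging $C$. Taking $\theta=\theta^*$ gives (9) with $s_n=-\alpha_1\langle\nabla_\theta L_n(\theta^*,\lambda_{n-1}),e_n\rangle$. So $\{\theta_n\}$ is slow by Lemma A.2. The same is true of $\{\lambda_n\}$, since $\|\lambda_n-\lambda_{n-1}\|\le\alpha_n\|z_n(\theta_n)\|$ for $n\ge2$.

Now add the inequalities (14) at $(\theta,\lambda)=v_n$, and replace $\lambda_{n-1}$ by $\lambda_n$ in the gradient at a cost of $O(1/n)$. Averaging gives (13) with $G_n$ in place of $\bar G$. If $\Delta_n$ is the coefficient matrix of $G_n-\bar G$, the difference between the two averages is $\mathsf A_N[\langle\Delta_n,y_n\rangle]$ with $y_n=(w_n-v_n)(w_n^\intercal,1)$. This vanishes by Lemma A.1. ∎

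*Proof of Corollary 2.2.* (i) The condition $\hat\theta(\lambda)=\theta^*$ means that
$$
\langle\nabla_\theta\bar L(\theta^*,\lambda),\theta-\theta^*\rangle\ge0\quad\text{for all }\theta\in\Theta. \tag{15}
$$
These inequalities are affine in $\lambda$, so $W^*=\{\theta^*\}\times\Lambda^*$ is closed and convex. Let $\rho_n=\operatorname{dist}(w_n,W^*)^2$ and $\ell=\limsup\rho_n$. We must show that $\ell=0$. For the rest of the argument, $N\to\infty$ along a subsequence on which $\rho_N\to\ell$. We apply (13) twice.

First, let $v_n$ be the projection of $w_{n-1}$ onto $W^*$. This sequence is slow, and
$$
\rho_n-\rho_{n-1}\le\|w_n-v_n\|^2-\|w_{n-1}-v_n\|^2\le2\langle w_n-w_{n-1},w_n-v_n\rangle.
$$
The terms coupling $\theta$ and $\lambda$ cancel in $\langle\bar G(w_n)-\bar G(v_n),w_n-v_n\rangle$, leaving $e_n^\intercal Me_n$. By (15) and complementary slackness at $v_n$,
$$
\langle\bar G(w_n),w_n-v_n\rangle\ge e_n^\intercal Me_n+\alpha_1\lambda_n^\intercal\bar z(\theta^*).
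$$
So (13) and (3) give
$$
2\,\mathsf A_N\big[e_n^\intercal Me_n+\alpha_1\lambda_n^\intercal\bar z(\theta^*)\big]\le\mathsf A_N[\rho_n]-\rho_N+o(1).
$$
Both terms on the left are non-negative, and $\limsup\mathsf A_N[\rho_n]\le\ell$. Therefore
$$
\mathsf A_N[\rho_n]\to\ell,\qquad\mathsf A_N[\|e_n\|^2]\to0,\qquad\mathsf A_N[\lambda_n^\intercal\bar z(\theta^*)]\to0. \tag{16}
$$
In particular $\mathsf A_N[\|e_n\|]\to0$. Slowness gives $n(\|e_n\|^2-\|e_{n-1}\|^2)\le C\|e_n\|$ for some $C$, so $e_N\to0$ by (3).

Second, let $v_n=(\hat\theta(\lambda_n),\lambda_n)$ and $y_n=\theta_n-\hat\theta(\lambda_n)$. The map $\hat\theta$ is Lipschitz, being an affine map followed by projection onto $\Theta$ in the norm defined by $M$. Hence both sequences are slow. Optimality of $\hat\theta(\lambda_n)$ gives $\langle\bar G(w_n),w_n-v_n\rangle\ge y_n^\intercal My_n$. Summing by parts, the other term in (13) is
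$$
\mathsf A_N[n\langle e_n-e_{n-1},y_n\rangle]=\langle e_N,y_N\rangle-\mathsf A_N\big[\langle e_{n-1},\ y_{n-1}+n(y_n-y_{n-1})\rangle\big]\to0.
$$
Thus (13) gives
$$
\mathsf A_N[\|y_n\|^2]\to0. \tag{17}
$$

Finally, consider the continuous function
$$
\Gamma(w)=\|\theta-\theta^*\|^2+\lambda^\intercal\bar z(\theta^*)+\|\theta-\hat\theta(\lambda)\|^2 .
$$
On $\Theta\times\Lambda$ it is non-negative and vanishes only on $W^*$. Since $\{w_n\}$ is bounded, compactness gives for each $\epsilon>0$ a constant $K$ with $\rho_n\le\epsilon+K\Gamma(w_n)$ for all $n\ge1$. Averaging and using (16) and (17) gives $\ell\le\epsilon$. Hence $\ell=0$.

(ii) This is the argument behind (2) in [16]. Each pair has positive probability, so any $\theta$ feasible for (6) satisfies
$$
J^\theta(x)\le Q^\theta(x,u)\le c(x,u)+J^\theta(\mathrm F(x,u))\quad\text{for all }x,u.
$$
Along an optimal trajectory, $J^\star(x(k))$ is the tail of a convergent series. Since $\mathsf X$ is finite and $J^\star$ vanishes only at $x^e$, the trajectory reaches $x^e$. Summing the inequality along it gives $J^\theta\le J^\star$.

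On the other hand $\mathcal D^{\theta^\circ}\equiv0$. So $\theta^\circ$ is feasible, and it minimizes each of the two terms in the objective of (6) over the feasible set. Uniqueness of the solution gives $\theta^*=\theta^\circ$. ∎
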